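# Nadir Values: Computation from Subproblems with Few Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott and Tenfelde-Podehl showed that the Nadir point of a problem with $Q$ criteria is determined by the subproblems with $Q-1$ criteria. Assuming only that all subproblems are externally stable, we replace $Q-1$ by $h-1$, where $h\le Q$ is the Helly number of the level sets. We show that this bound is best possible in terms of $h$. For quasiconvex criteria and convex constraints it gives $n$ criteria for $n$ continuous variables and $2^n-1$ criteria for $n$ integer variables, however large $Q$ is.

We then turn to approximation. For unconstrained problems with smooth, strongly convex criteria of condition number at most $\kappa$, where $\kappa\ge2$, a Nadir value is found within $\varepsilon$ times the range of its criterion from $\nu=\binom{K+Q-2}{K}$ weighted sums. Each involves at most $K=\lceil\kappa^3/\varepsilon^2\rceil$ criteria. For small $\varepsilon$ and $n\ge Q-1$, every method that sees the criteria only through monotone scalarizations needs at least $\nu^c/3$ of them in the worst case, with an absolute constant $c>0$. An analogous result with absolute error holds for strongly convex criteria with bounded gradients on a compact convex set.

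## 1 Introduction

Let $\mathcal X$ be a nonempty set, let $Q\ge2$, and write $[Q]=\{1,\dots,Q\}$. We study the problem

$$\min_{x\in\mathcal X}\ f(x)=\big(f^1(x),\dots,f^Q(x)\big).\qquad (MOP)$$

For nonempty $J\subseteq[Q]$, the subproblem $(MOP_J)$ keeps only the criteria $f^J=(f^i)_{i\in J}$. Inequalities between vectors are read componentwise.

**Definition 1** *A solution $x\in\mathcal X$ is* $J$-Pareto *if no $x'\in\mathcal X$ satisfies $f^J(x')\le f^J(x)$ and $f^J(x')\ne f^J(x)$. Then $f^J(x)$ is an* efficient vector *of $(MOP_J)$. The $[Q]$-Pareto solutions are called* Pareto optimal *and form the set $\mathcal X_{Par}$.*

**Definition 2** *The* Nadir point *$y^N$ and the* ideal point *$y^I$ have the components*

$$y^N_q=\sup_{x\in\mathcal X_{Par}}f^q(x),\qquad y^I_q=\inf_{x\in\mathcal X_{Par}}f^q(x).$$

Our standing assumption is external stability of all subproblems:

**(ES)** For every nonempty $J\subseteq[Q]$ and every $x\in\mathcal X$ there is a $J$-Pareto solution $x'$ with $f^J(x')\le f^J(x)$.

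This holds if $f(\mathcal X)$ is finite, or if the sets $\{x:f^i(x)\le t\}$ are compact subsets of $\mathbb R^n$. To see it, minimize $\sum_{i\in J}f^i$ subject to $f^J\le f^J(x)$. The same minimization over the efficient set gives (ES) whenever the efficient set of $(MOP)$ is compact and externally stable. This covers the setting of [8] with continuous criteria.

The points $y^I$ and $y^N$ delimit the region in which a compromise is sought, and they fix the scale of each criterion. The ideal point requires only one criterion at a time. We ask how many criteria must be treated together to obtain the Nadir point.

**Definition 3** *For $k\ge1$, let $\mathcal X_k$ be the set of Pareto optimal solutions that are $J$-Pareto for some $J$ with $1\le|J|\le k$. Put*

$$y^{[k]}_q=\sup_{x\in\mathcal X_k}f^q(x)\ \le\ y^N_q .$$

We show that, under (ES), the Helly number of the level sets controls when equality holds (Theorems 1 and 2). For two classes of strongly convex problems and small errors, we then determine the number of criteria and the logarithm of the number of scalarizations needed in the worst case, up to absolute constants (Theorem 3).

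## 2 Known Approaches to Nadir Values

### 2.1 Exact Methods

Ehrgott and Tenfelde-Podehl [8, Theorem 3] proved that $y^N$ and $y^I$ are found among the Pareto optimal solutions that remain Pareto optimal after one criterion is deleted. For $Q=3$ this leads to an algorithm that solves only bicriteria problems.

Later exact methods treat any $Q$, for linear programs [2] and for discrete problems [12, 13, 20]. That of Kirlik and Sayın [12] searches a space of dimension $Q-2$ for each component. For general problems, Zheng and Wang [19] give a bilevel formulation based on boundary subproblems. The search in these approaches takes place in a space whose dimension grows with $Q$.

### 2.2 Reducing the Number of Criteria

For convex criteria on a convex set in $\mathbb R^n$, Ward [17] showed that boundary points of the Pareto set are Pareto optimal for subproblems with at most $n$ criteria. This is the closest earlier result to Section 3, and it essentially anticipates the convex, continuous case of Corollary 1. Ehrgott and Nickel [7] used Helly's theorem to decide Pareto optimality from few criteria, and showed that their reduction does not extend to general quasiconvex criteria.

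For Nadir values no such obstacle arises. Our argument combines external stability with the classical observation that an optimal value is fixed by $h-1$ constraints when the Helly number is $h$, see [3, 10].

### 2.3 Pay-Off Tables and Other Estimates

Pay-off tables can miss Nadir values by a wide margin [11, 14]. For smooth, strongly convex functions whose minimizers lie in a ball, Zamani, Glineur and Hendrickx [18] found the sharp bound on the minimizer of the sum. We use the same interpolation inequality, and Proposition 1 adapts their bound to pay-off tables. Tracing the whole Pareto set over a grid of weights is analyzed in [6].

Section 4 borrows three further ideas: Maurey's sampling argument [16], its use for enumeration as in [5], and lower bounds by hidden local perturbations [15]. We know of no earlier matching upper and lower bounds for Nadir values with many criteria.

## 3 An Algorithm Based on Few Criteria

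Section 3.1 contains the exact reduction and the proof that it is best possible. The algorithm follows in Section 3.2 and examples in Section 3.3. Approximation is the subject of Section 4, and Section 5 concludes.

### 3.1 Theoretical Results

**Definition 4** *The* Helly number *of a family of sets is the least integer $h\ge2$ such that every finite subfamily with empty intersection contains at most $h$ sets with empty intersection. The Helly number of $(MOP)$ is that of the family of all* level sets

$$\{x\in\mathcal X:f^i(x)\le t\},\qquad \{x\in\mathcal X:f^i(x)<t\}\qquad(i\in[Q],\ t\in\mathbb R).$$

The level sets of one criterion are nested, so only the smallest of them matters in a finite intersection. Hence $h\le Q$ for every problem.

**Notation 1** *For each efficient vector $y$ of $(MOP_J)$ choose any one $x\in\mathcal X_{Par}$ with $f^J(x)=y$. The chosen solutions form the set $S_J$.*

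Such a choice is possible. If $x'$ is $J$-Pareto, (ES) gives a Pareto optimal $x$ with $f(x)\le f(x')$, and then $f^J(x)=f^J(x')$. Using (ES) once more, we see that

$$\text{for every }x\in\mathcal X\text{ there is }z\in S_J\text{ with }f^J(z)\le f^J(x).\tag{1}$$

**Theorem 1** *Let $(MOP)$ satisfy (ES) and have Helly number $h$. Let $h-1\le k\le Q-1$ and $q\in[Q]$. Then, for any choice of the sets $S_J$:*

1. *$y^N_q=\sup\{f^q(x):x\in S_J,\ |J|=k,\ q\notin J\}$. The supremum is attained if $y^N_q$ is attained on $\mathcal X_{Par}$. In particular, $y^{[h-1]}=y^N$.*
2. *$y^I_q=\inf\{f^q(x):x\in S_J\}$ for every $J$ containing $q$.*

**Proof:**
Let $x$ be Pareto optimal. The level sets

$$L_i=\{z\in\mathcal X:f^i(z)\le f^i(x)\}\quad(i\ne q),\qquad L_q=\{z\in\mathcal X:f^q(z)<f^q(x)\}$$

have no common point. Hence some at most $h$ of them have none. The set $L_q$ is among these, because all the others contain $x$. After adding indices if necessary, we obtain $J\subseteq[Q]\setminus\{q\}$ with $|J|=k$ such that

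$$f^J(z)\le f^J(x)\ \Longrightarrow\ f^q(z)\ge f^q(x)\qquad\text{for all }z\in\mathcal X .$$

By (1), some $z\in S_J$ therefore has $f^q(z)\ge f^q(x)$. Since $S_J\subseteq\mathcal X_{Par}$, the first statement follows. The second follows from (1) and the same inclusion. □

The choice $k=Q-1$ is always admissible and gives both formulas of [8, Theorem 3]. The statement on lexicographic optima in that theorem also carries over to every $k$: such an optimum is Pareto optimal, and it is $J$-Pareto for the set $J$ of its first $k$ criteria.

In the following cases $k$ can be bounded independently of $Q$.

**Corollary 1** *Under (ES), the conclusions of Theorem 1 hold with $k=\min\{Q-1,k_0\}$ in each of the following cases.*

1. *$\mathcal X=\{x\in C:x_1,\dots,x_p\in\mathbb Z\}$ with $C\subseteq\mathbb R^n$ convex, and each $f^i$ is a quasiconvex function of $(x_1,\dots,x_p,Ax)$, where $A$ is a common matrix with $d$ rows and $p+d\ge1$. Here $k_0=2^p(d+1)-1$. In particular, $k_0=n$ for $n$ continuous variables and $k_0=2^n-1$ for $n$ integer variables.*
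2. *$\mathcal X\subseteq\mathbb R^n$ is convex, $f$ is linear of rank $r\ge2$, and $f(\mathbb R^n)$ contains a nonzero vector $w\ge0$. Here $k_0=r-1$.*
3. *$\mathcal X$ is a tree and all level sets are connected. Here $k_0=1$, so a pay-off table formed from Pareto optimal minimizers is exact.*

**Proof:**
We show $h\le k_0+1$ in each case.

1. Put $T(x)=(x_1,\dots,x_p,Ax)$. Each level set has the form $\mathcal X\cap T^{-1}(B)$ with $B\subseteq T(C)$ convex. Level sets intersect exactly when the corresponding sets $B$ share a point of $\mathbb Z^p\times\mathbb R^d$. By the mixed-integer Helly theorem [4, 10], finitely many convex sets share such a point if every subfamily of at most $2^p(d+1)$ sets does.

2. Let $\pi$ be the projection of $f(\mathbb R^n)$ along $w$ onto a space of dimension $r-1$. Consider finitely many level sets $L_j$, any at most $r$ of which intersect. By Helly's theorem the convex sets $\pi(f(L_j))$ have a common point. So there are a vector $y$ and points $x^j\in L_j$ with $f(x^j)=y+t_jw$. The point with the smallest $t_j$ is at least as good as the others in every criterion. It therefore lies in every $L_j$.

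3. Finitely many pairwise intersecting subtrees of a tree have a common point. □

If no vector $w$ exists in case 2, then no solution dominates another. In that situation $y^N_q$ is simply the supremum of $f^q$ over $\mathcal X$.

The next result shows that the Helly number cannot be replaced by anything smaller.

**Theorem 2** *Let $\mathcal C$ be a family of subsets of $\mathcal X$ that contains $\emptyset$ and $\mathcal X$, is closed under finite intersections, and has finite Helly number $h\ge3$. Let $Q\ge3$ and $m=\min\{h,Q\}-1$. Then there is a problem with $Q$ criteria that satisfies (ES), has all level sets in $\mathcal C$, and has*

$$y^I_Q=y^{[m-1]}_Q=0,\qquad y^N_Q=1 .$$

**Proof:**
There are $h$ sets in $\mathcal C$ with empty intersection, any $h-1$ of which intersect. Replacing some of them by their intersection if necessary, we get $C_0,\dots,C_m\in\mathcal C$ with empty intersection, any $m$ of which intersect.

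For $1\le i\le m$, let $f^i$ equal $0$ on $C_0\cap C_i$, $1$ on $C_i\setminus C_0$, and $2$ outside $C_i$. For $m<i\le Q$, let $f^i$ equal $0$ on $C_0$ and $1$ elsewhere. All level sets belong to $\mathcal C$, and (ES) holds because $f(\mathcal X)$ is finite.

Take $x\in C_1\cap\dots\cap C_m$ and a Pareto optimal $x'$ with $f(x')\le f(x)$. Then $x'\in C_1\cap\dots\cap C_m$, so $x'\notin C_0$. Hence $y^N_Q=1$.

Now let $1\le|J|<m$ and choose $j\in[m]\setminus J$. Every criterion in $J$ vanishes on the nonempty set $\bigcap_{i\ne j}C_i$. Thus every $J$-Pareto solution has $f^J=0$. It then lies in $C_0$ and has $f^Q=0$. □

The traces of convex sets on $\mathbb Z^p\times\mathbb R^d$ have Helly number exactly $2^p(d+1)$, see [4]. So the value of $k$ in case 1 of Corollary 1 is optimal for all $p$, $d$ and $Q$. Example 1 below shows that $k_0$ in case 2 is optimal as well.

### 3.2 The Algorithm

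Let $\mathbf{PARETO}^k$ be a procedure that finds the efficient vectors of a problem with $k$ criteria.

**Nadir and Ideal Point from $k$ Criteria at a Time**

*Input:* An instance of $(MOP)$ satisfying (ES), and an integer $k$ with $h-1\le k\le Q-1$.

*Output:* The points $y^N$ and $y^I$.

*Step 1:* For each $J\subseteq[Q]$ with $|J|=k$, apply $\mathbf{PARETO}^k$ to $(MOP_J)$.

*Step 2:* For each efficient vector $y$ found, store one Pareto optimal $x$ with $f^J(x)=y$. Any minimizer of $\sum_{i=1}^Qf^i$ subject to $f^J\le y$ will do.

*Step 3:* Return the componentwise supremum and infimum of the stored vectors $f(x)$.

Correctness follows from Theorem 1. For fixed $k$, the number $\binom Qk$ of subproblems is polynomial in $Q$. The bicriteria procedure used in [8] for $Q=3$ thus serves for every $Q$ in quasiconvex problems on convex planar sets. The same holds for linear criteria of rank three on convex sets.

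### 3.3 Examples

**Example 1** Let $Q>m\ge2$. Let $\mathcal X\subseteq\mathbb R^{m+1}$ be the convex hull of $x^0=(1,\dots,1)$ and $x^j=(m+1)e_j$ for $j\in[m]$. Put $f^i(x)=x_i$ for $i\le m$ and $f^i(x)=x_{m+1}$ for $i>m$. The rank is $m+1$, so we may take $k=m$. Indeed, $x^0$ is the only minimizer of $f^1+\dots+f^m$. It is stored for $J=[m]$ and gives $y^N_Q=1$.

Fewer criteria do not suffice. If $J$ omits some $j\in[m]$, then $f^J(x^j)=0$. Every $J$-Pareto solution therefore has a zero coordinate, puts no weight on $x^0$, and has $f^Q=0$.

The same holds for $\mathcal X=\{x^0,\dots,x^m\}$, which is a spanning tree problem with $m+1$ parallel edges. Taking $Q=m+1$ shows that general combinatorial problems can require all $Q-1$ criteria.

**Example 2** Let $\kappa>1$ and $x=(z,s)\in\mathcal X=\mathbb R^2$. Put

$$a_\pm=(\pm2\sqrt\kappa,\ \kappa-1),\qquad w_\pm=\frac{(\pm\sqrt\kappa,\,-1)}{\sqrt{\kappa+1}} .$$

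Let $f^1$ and $f^2$ be the two functions $\frac12\|x-a_\pm\|^2+\frac{\kappa-1}2\langle w_\pm,x-a_\pm\rangle^2$, and let

$$f^3(x)=\tfrac12z^2+\tfrac\kappa2\Big(s-(\kappa-1)-\tfrac4{\kappa-1}\Big)^2 .$$

All three Hessians have eigenvalues $1$ and $\kappa$. The gradients of $f^1$ and $f^2$ at the origin are $(\mp(\kappa+1)\sqrt\kappa,0)$. So the origin minimizes $f^1+f^2$ and is found with $k=2$. We have $y^I_3=0$ and

$$y^{[1]}_3=f^3(a_\pm)=2\kappa\,\frac{(\kappa-1)^2+4}{(\kappa-1)^2},\qquad f^3(0)=\Big(1+\frac{(\kappa-1)^2}4\Big)y^{[1]}_3 .$$

Proposition 1 will show that this is the worst case for the pay-off table.

## 4 Using Few Criteria to Approximate Nadir Values

When both $n$ and $Q$ are large, exact Nadir values can require large subproblems. We now allow a small error, which removes both parameters from the size of the subproblems. All norms are Euclidean.

**Definition 5** *Let $\mu>0$ and $0<\varepsilon\le1$. We consider two classes of problems whose criteria are differentiable and $\mu$-strongly convex on $\mathbb R^n$.*

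- ***Class (S).** Here $\mathcal X=\mathbb R^n$ and all gradients are $\kappa\mu$-Lipschitz, where $\kappa\ge2$. An* $\varepsilon$-estimate *of $y^N_q$ is a number within $\varepsilon(y^N_q-y^I_q)$ of it. We put $K=\lceil\kappa^3/\varepsilon^2\rceil$.*
- ***Class (C).** Here $\mathcal X$ is compact and convex, and $\|\nabla f^i\|\le G$ on $\mathcal X$ for all $i$. An* $\varepsilon$-estimate *of $y^N_q$ is a number within $\varepsilon G^2/\mu$ of it. We put $K=\lceil1/\varepsilon^2\rceil$.*

In class (S) the common value of $\mu$ is a normalization, since scaling a criterion changes neither Pareto optimality nor relative errors.

Let $\Delta_m$ denote the set of nonnegative vectors in $\mathbb R^m$ with sum one. For $\lambda\in\Delta_Q$, let $x(\lambda)$ be the unique minimizer of $\sum_i\lambda_if^i$ over $\mathcal X$. By convexity and uniqueness, the $J$-Pareto solutions are exactly the points $x(\lambda)$ with $\lambda$ supported on $J$. All of them are Pareto optimal.

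**Definition 6** *In a* scalarization call, *an algorithm names a nonempty closed set $Z\subseteq\mathcal X$ and a nondecreasing, lower semicontinuous function $\varphi:\mathbb R^Q\to\mathbb R\cup\{\infty\}$. A solver returns a minimizer of $\varphi\circ f$ over $Z$, of its own choosing, together with the values and gradients of all criteria at that point.*

This includes weighted sums, constraint methods, Chebychev problems with a utopian reference point, and plain gradient evaluations.

**Theorem 3** *There are absolute constants $c,\varepsilon_0>0$ for which the following holds in each of the classes (S) and (C). Let $Q\ge3$ and $\nu=\binom{K+Q-2}{K}$.*

1. *For every instance and every $q$, the number*
$$\hat y_q=\max\{f^q(x(\lambda)):\lambda\in\Delta_Q,\ \lambda_q=0,\ K\lambda\in\mathbb Z^Q\}$$
*is an $\varepsilon$-estimate of $y^N_q$. It requires $\nu$ weighted sums with at most $K$ criteria each.*
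2. *If $\varepsilon\le\varepsilon_0$ and $1\le k<c\min\{n,Q-1,K\}$, there is an instance with $n$ variables for which $y^{[k]}_Q$ is not an $\varepsilon$-estimate of $y^N_Q$.*
3. *Let $\varepsilon\le\varepsilon_0$ and $n\ge Q-1$. Suppose an algorithm, possibly randomized, accesses the criteria only through scalarization calls. Suppose it returns an $\varepsilon$-estimate of $y^N_Q$ with probability at least $2/3$ for every instance with $n$ variables and every solver. Then it makes at least $\nu^c/3$ calls in the worst case.*

For $\varepsilon\le\varepsilon_0$, Corollary 1 and the first two statements show that the least sufficient number of criteria is of order $\min\{n,Q-1,K\}$. For fixed $K$, the number $\nu$ is polynomial in $Q$ and independent of $n$. The third statement shows that adaptivity, randomization and more general scalarizations can improve its exponent by at most a constant factor.

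### 4.1 The Upper Bound

Fix $q$ and $\lambda\in\Delta_Q$, and put $x=x(\lambda)$ and $g=f^q-y^I_q$. For $\lambda'\in\Delta_Q$ let $v(\lambda')=\sum_i\lambda'_i\nabla f^i(x)$. Let $\Lambda$ be a random vector with finitely many values in $\Delta_Q$ and with mean $\lambda$. Define $\bar x=\mathbb E\,x(\Lambda)$ and $b,r,\tau\ge0$ by

$$b=\|x-\bar x\|,\qquad r^2=\mathbb E\|x(\Lambda)-\bar x\|^2,\qquad\tau^2=\mathbb E\|v(\Lambda)-v(\lambda)\|^2 .$$

**Lemma 1** *In both classes, $b\le\tau/(2\mu)$. In class (S) with $\mu=1$, if $R\ge0$ and $\mathbb E\,g(x(\Lambda))\le R^2/2$, then also*

$$r\le R,\qquad\tau\le\kappa r,\qquad\sqrt\kappa\,b\le\tfrac{\kappa-1}2\,r,\qquad\sqrt{2g(x)}\le\sqrt{R^2-r^2}+\sqrt\kappa\,b .$$

**Proof:**
Let $d=x-x(\Lambda)$ and $F=\sum_i\Lambda_if^i$. Since $v(\Lambda)-v(\lambda)$ has mean zero, we have

$$\mathbb E\|d\|^2=b^2+r^2,\qquad\mathbb E\langle v(\Lambda)-v(\lambda),d\rangle=\mathbb E\langle v(\Lambda)-v(\lambda),\bar x-x(\Lambda)\rangle\le\tau r.\tag{2}$$

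The optimality conditions give $\langle\nabla F(x(\Lambda)),d\rangle\ge0$ and $\langle v(\lambda),d\rangle\le0$. Strong convexity then yields

$$\mu\|d\|^2\le\langle v(\Lambda)-\nabla F(x(\Lambda)),d\rangle\le\langle v(\Lambda)-v(\lambda),d\rangle .$$

By (2), $\mu b^2\le\tau r-\mu r^2\le\tau^2/(4\mu)$. This is the first claim.

Now consider class (S) with $\mu=1$, where $v(\lambda)=0$. The function $F$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and is minimized at $x(\Lambda)$. The interpolation inequality [18, Lemma 2.2] states that

$$(\kappa+1)\langle\nabla F(x),d\rangle\ge\kappa\|d\|^2+\|\nabla F(x)\|^2 .$$

Taking expectations and using (2), we obtain $\kappa b^2\le(\tau-r)(\kappa r-\tau)$. The two factors have a nonnegative product and the sum $(\kappa-1)r\ge0$. Hence both are nonnegative, and their product is at most $(\kappa-1)^2r^2/4$. This gives the second and third inequalities.

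Strong convexity of $g$ gives $R^2\ge2g(\bar x)+r^2$, and so $r\le R$. Since $g\ge0$ has a $\kappa$-Lipschitz gradient, $\|\nabla g\|^2\le2\kappa g$. Therefore

$$2g(x)\le2g(\bar x)+2b\sqrt{2\kappa g(\bar x)}+\kappa b^2=\big(\sqrt{2g(\bar x)}+\sqrt\kappa\,b\big)^2,$$

which proves the last inequality. □

**Proposition 1** *In class (S), the pay-off table estimate $y^{[1]}_q$ satisfies*

$$y^N_q-y^I_q\le\Big(1+\frac{(\kappa-1)^2}4\Big)\big(y^{[1]}_q-y^I_q\big),$$

*and this factor is attained.*

**Proof:**
Scale so that $\mu=1$. For any $\lambda$, let $\Lambda=e_i$ with probability $\lambda_i$, and put $R^2=2(y^{[1]}_q-y^I_q)$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\sqrt{2g(x)}\le\sqrt{R^2-r^2}+\tfrac{\kappa-1}2\,r\le R\sqrt{1+(\kappa-1)^2/4}.$$

Equality holds in Example 2. □

**Proof of Theorem 3, statement 1:**
Clearly $\hat y_q\le y^N_q$. By Theorem 1 with $k=Q-1$, it suffices to bound $f^q(x(\lambda))$ for $\lambda_q=0$. Let $\Lambda^{(1)}=e_i$ with probability $\lambda_i$, and let $\Lambda^{(K)}$ be the average of $K$ independent copies of $\Lambda^{(1)}$. Both take their values among the weights that define $\hat y_q$. The corresponding values of $\tau$ satisfy $\tau_K=\tau_1/\sqrt K$.

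In class (S), scale so that $\mu=1$ and put $R^2=2(\hat y_q-y^I_q)$. Lemma 1 for $\Lambda^{(1)}$ gives $\tau_1\le\kappa R$. Lemma 1 for $\Lambda^{(K)}$ then gives

$$\sqrt{2g(x)}\le R+\sqrt\kappa\,\frac{\kappa R}{2\sqrt K}\le\Big(1+\frac\varepsilon2\Big)R .$$

Since $(1+\varepsilon/2)^{-2}\ge1-\varepsilon$, we get $\hat y_q-y^I_q\ge(1-\varepsilon)(y^N_q-y^I_q)$.

In class (C) we have $\tau_1\le G$. Lemma 1 for $\Lambda^{(K)}$ and convexity give

$$f^q(x)\le f^q(\bar x)+Gb\le\hat y_q+\frac{G^2}{2\mu\sqrt K}.$$

This proves the claim in both classes. □

### 4.2 The Lower Bounds

One family of instances serves for both lower bounds. Let $2\le m\le n$ and write $x=(z,s)\in\mathbb R^{n-1}\times\mathbb R$. Choose unit vectors $u_1,\dots,u_m\in\mathbb R^{n-1}$ with $\langle u_i,u_j\rangle=-1/(m-1)$ for $i\ne j$. For $\lambda\in\Delta_m$ put $u(\lambda)=\sum_i\lambda_iu_i$, and let $\bar\lambda=(1/m,\dots,1/m)$. Then

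$$u(\bar\lambda)=0,\qquad\|u(\lambda)-u(\lambda')\|^2=\frac m{m-1}\|\lambda-\lambda'\|^2.\tag{3}$$

In particular, if $\lambda$ has at most $k\le m/2$ nonzero entries, then

$$\|u(\lambda)\|^2\ge\|\lambda\|^2-\frac1m\ge\frac1{2k}.\tag{4}$$

Given $\kappa\ge2$, set

$$L=\frac{3\kappa}4,\qquad\gamma=1-\frac1L,\qquad W=\frac{\sqrt L-1}{16},\qquad\sigma=(L-1)W,\qquad g_0=\frac{L\gamma^2}2 .$$

Since $L\ge3/2$, we have

$$\kappa^{3/2}/500\le\sigma\le L^{3/2}/16,\qquad g_0\ge L/18.\tag{5}$$

For $\varrho\ge0$, let $D$ be the truncated cone $\{(z,s):\|z\|\le\varrho+s,\ s\le1\}$. Define

$$\psi(x)=\tfrac12\|x\|^2+\tfrac{L-1}2\operatorname{dist}(x,D)^2,$$

$$f^i(x)=\psi(x)-\sigma\langle u_i,z\rangle\quad(i\in[m]),\qquad f^Q(x)=\tfrac12\|z\|^2+\tfrac L2(s-\gamma)^2.\tag{6}$$

If $\Pi$ is the projection onto $D$, then $\nabla\psi(x)=x+(L-1)(x-\Pi x)$, and the map $x\mapsto x-\Pi x$ is nonexpansive. So all functions in (6) are $1$-strongly convex with $L$-Lipschitz gradients. The origin equals $x(\bar\lambda)$, which gives $y^N_Q\ge g_0$. Also $y^I_Q=0$.

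**Lemma 2** *Let $\lambda\in\Delta_m$ be a weight vector for $f^1,\dots,f^m$, and let $t=\sigma\|u(\lambda)\|$. Then $f^Q(x(\lambda))\le g_0+\varrho^2$. If $\varrho=0$, then*

$$f^Q(x(\lambda))\le g_0\big(1-\tfrac23\min\{1,t/2\}\big).$$

**Proof:**
Write $v=(\sigma u(\lambda),0)=(te,0)$ with a unit vector $e$, and note that $t\le\sigma$. The point $\Pi v+(v-\Pi v)/L$ has projection $\Pi v$ and hence solves $\nabla\psi(x)=v$. Thus $x(\lambda)=v/L+\gamma\,\Pi v$.

If $t\le\varrho$, then $x(\lambda)=v$ and $f^Q(v)=g_0+t^2/2$, so the claims hold.

Let $t>\varrho$. Put $\theta=\min\{1,(t-\varrho)/2\}$ and $w=(t-\varrho)/(L-1)\le W$. We claim that $\Pi v=((\varrho+\theta)e,\theta)$. The difference between $v$ and this point of $D$ is

$$(t-\varrho-\theta)\,(e,-1)+(t-\varrho-2\theta)\,(0,1).$$

Both coefficients are nonnegative, and the second vanishes unless $\theta=1$. So the difference is an outer normal of $D$ at the point, which proves the claim. It follows that

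$$x(\lambda)=\big((\varrho+\gamma(w+\theta))\,e,\ \gamma\theta\big).$$

If $\theta=1$, then $w^2\le W^2\le L/256$. If $\theta<1$, then $w=2\theta/(L-1)$, so $w^2\le2\theta W/(L-1)\le\theta/16$. In both cases $w^2\le L\theta/16$. Moreover, $\theta\le\min\{1,L^{3/2}/32\}$ by (5), which gives $\theta\le\theta^{2/3}\le L/10$. Hence

$$(w+\theta)^2\le\Big(\frac14+\frac1{\sqrt{10}}\Big)^2L\theta\le\frac{L\theta}3 .$$

For $\varrho=0$ we obtain

$$f^Q(x(\lambda))\le g_0\big(\theta/3+(1-\theta)^2\big)\le g_0(1-2\theta/3).$$

For general $\varrho$, the inequality $(a+b)^2\le2a^2+2b^2$ gives

$$f^Q(x(\lambda))\le\varrho^2+g_0\big(2\theta/3+(1-\theta)^2\big)\le\varrho^2+g_0 .$$

This proves both bounds. □

**Proof of Theorem 3, statement 2, class (S):**
Take $c\le6000^{-2}$ and $\varepsilon_0\le1/3$. Let $m=\min\{n,Q-1\}$, so that $k<m/2$. Use (6) with $\varrho=0$, and let $f^{m+1},\dots,f^{Q-1}$ be copies of $f^1$.

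The subproblem $J=\{Q\}$ contributes the value $0$ to $y^{[k]}_Q$. For any other $J$ containing $Q$, Theorem 1 applied to $(MOP_J)$ shows that $J$ contributes no more than $J\setminus\{Q\}$. So only the points $x(\lambda)$ matter for which $\lambda\in\Delta_m$ has at most $k$ nonzero entries.

For these points, (4), (5) and $k\le2c\kappa^3/\varepsilon^2$ give $t/2\ge\sigma/\sqrt{8k}\ge3\varepsilon$. By Lemma 2,

$$y^{[k]}_Q\le(1-2\varepsilon)g_0,\qquad\text{whereas}\qquad y^N_Q\ge g_0.\tag{7}$$

Since $y^I_Q=0$, the number $y^{[k]}_Q$ is not an $\varepsilon$-estimate. □

For the third statement we need many well separated weight vectors close to $\bar\lambda$.

**Lemma 3** *For integers $m\ge2$ and $k\ge1$ there are at least $\binom{k+m-1}k^{1/72}$ points of $\Delta_m$ that lie within distance $k^{-1/3}$ of $\bar\lambda$ and have mutual distances at least $1/(125\sqrt k)$.*

**Proof:**
We use the greedy code of Gilbert and Varshamov. For $a\ge16$ and $\ell\ge1$, the set $[a]^\ell$ contains at least $a^{\ell/4}$ words that differ pairwise in at least $\ell/2$ positions. This holds because each chosen word excludes at most $2^\ell a^{\ell/2}\le a^{3\ell/4}$ words.

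*Case 1: $m\ge16k$.* Take $\ell=k$ and $a=\lfloor m/k\rfloor$, and fix $k$ disjoint blocks of $a$ indices. A word selects one index from each block, and we give these indices weight $1/k$. The resulting points lie within $k^{-1/2}$ of $\bar\lambda$ and are at least $k^{-1/2}$ apart. There are enough of them, since

$$\binom{k+m-1}k\le\big(\mathrm e(a+2)\big)^k\le a^{2\ell}.$$

*Case 2: $m<16k$.* Put

$$\omega=\frac{16k}m>1,\qquad\ell=\lfloor m/2\rfloor\ge\frac m3,\qquad a=\lceil16\,\omega^{1/6}\rceil,\qquad\eta=\frac1{70\sqrt{km}} .$$

Given a word $(w_1,\dots,w_\ell)$, add $w_i\eta$ to entry $2i-1$ of $\bar\lambda$ and subtract it from entry $2i$. We have

$$a\eta\le\tfrac{27}{70}\,k^{-1/3}m^{-2/3}\le1/m .$$

Hence these points lie in $\Delta_m$, within $\sqrt m\,a\eta\le k^{-1/3}$ of $\bar\lambda$. Their mutual distances are at least $\sqrt\ell\,\eta\ge1/(125\sqrt k)$. Finally,

$$\binom{k+m-1}k\le\big(\mathrm e(1+k/m)\big)^m\le(3\omega)^m\le a^{18\ell},$$

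so there are again enough points. □

**Proof of Theorem 3, statement 3, class (S):**
We construct a base instance and many perturbed instances with larger Nadir values. A single call will detect at most one of the perturbations.

*The base instance.* Let $\mathcal P_0$ be given by (6) with $m=Q-1$ and $\varrho^2=\varepsilon g_0$. By Theorem 1 and Lemma 2,

$$y^N_Q(\mathcal P_0)\le(1+\varepsilon)g_0.\tag{8}$$

Put $\delta=2\varepsilon$ and $k=\lfloor(\sigma/(8000\varepsilon))^2\rfloor$. If $\varepsilon_0$ is small enough, (5) gives $k\ge1$. Then $k\ge\frac12(\sigma/(8000\varepsilon))^2\ge c_1K$ for an absolute constant $c_1\in(0,1]$.

Let $\lambda^1,\dots,\lambda^M$ be the points of Lemma 3. The terms of the sum

$$\log\binom{k+m-1}k=\sum_{j=1}^k\log\Big(1+\frac{m-1}j\Big)$$

are positive and decreasing, so the sum is at least $c_1\log\nu$. Thus $M\ge\nu^{c_1/72}$.

Put $z_j=\sigma u(\lambda^j)$. By (3) and (5),

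$$\|z_j-z_l\|\ge\frac\sigma{125\sqrt k}\ge32\delta\quad(j\ne l),\qquad\|z_j\|\le\sqrt2\,\sigma k^{-1/3}\le800\sqrt L\,\varepsilon^{2/3}.$$

Since $\varrho\ge\sqrt{\varepsilon L/18}$, a sufficiently small absolute $\varepsilon_0$ ensures $\|z_j\|+\delta\le\varrho$. Hence the point $x^j=(z_j,-\delta)$ lies in $D$.

*The perturbed instances.* Let $\beta(t)$ equal $1-t^2/2$ on $[0,1]$, $(2-t)^2/2$ on $[1,2]$, and $0$ for $t\ge2$. Define

$$\chi_j(x)=8\delta^2\,\beta\Big(\frac{\|x-(z_j,7\delta)\|}{8\delta}\Big)\ \ge0 .$$

The function $\beta'$ is $1$-Lipschitz and $|\beta'(t)|\le t$, so $\nabla\chi_j$ is $\frac18$-Lipschitz. Both $\chi_j$ and its gradient vanish outside the open ball $B_j$ of radius $16\delta$ about $(z_j,7\delta)$. These balls are pairwise disjoint.

Let $\mathcal P_j$ arise from $\mathcal P_0$ by adding $\chi_j$ to each of $f^1,\dots,f^m$. In all instances the criteria are $\frac78$-strongly convex, and their gradients have Lipschitz constant at most $L+\frac18\le\frac78\kappa$. So all instances belong to class (S) with $\mu=\frac78$. Any other $\mu$ is reached by scaling.

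We have $\nabla\psi(x^j)=x^j$ and $\nabla\chi_j(x^j)=(0,\delta)$. In $\mathcal P_j$, the sum with weights $\lambda^j$ therefore has the gradient

$$(z_j,-\delta)-(z_j,0)+(0,\delta)=0$$

at $x^j$. Thus $x^j$ is Pareto optimal for $\mathcal P_j$, and

$$y^N_Q(\mathcal P_j)\ge\tfrac L2(\gamma+\delta)^2\ge(1+4\varepsilon)g_0.\tag{9}$$

For $\varepsilon<1/5$ we have $(1+\varepsilon)^2<(1-\varepsilon)(1+4\varepsilon)$. By (8) and (9), no number is an $\varepsilon$-estimate for both $\mathcal P_0$ and $\mathcal P_j$.

*Counting calls.* Fix a solver for $\mathcal P_0$. Suppose its answer to some call lies outside $B_j$. The criteria of $\mathcal P_j$ are nowhere smaller than those of $\mathcal P_0$, and they have the same values and gradients at this point. Since $\varphi$ is nondecreasing, the answer is also valid for $\mathcal P_j$. Let the solver for $\mathcal P_j$ return it in all such cases.

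Run the algorithm on $\mathcal P_0$ and on $\mathcal P_j$ with the same random choices. The two runs coincide unless the run on $\mathcal P_0$ receives a point of $B_j$. With probability at least $1/3$ both outputs are correct, and then they differ. Hence, for each $j$, the run on $\mathcal P_0$ receives a point of $B_j$ with probability at least $1/3$. The balls are disjoint, so the expected number of calls on $\mathcal P_0$ is at least $M/3\ge\nu^{c_1/72}/3$. □

**Proof of Theorem 3, statements 2 and 3, class (C):**
Use the instances above with $\kappa=2$ and with $300\varepsilon$ in place of $\varepsilon$. Then $g_0=1/12$, and all gradients have norm at most $1$ at the origin. By strong convexity, every $x(\lambda)$ has norm at most $8/7$. Restricting $\mathcal X$ to the ball of radius $2$ about the origin therefore changes none of these points.

The restricted instances belong to class (C) with $\mu=7/8$ and $G=5$, so the permitted error is less than $30\varepsilon$. The gap in (7) is now at least $50\varepsilon$, and the gap between (8) and (9) is at least $75\varepsilon$. Both arguments therefore apply, after $c$ and $\varepsilon_0$ are reduced by absolute factors.

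Rescaling the variables and the criteria produces any other pair $(\mu,G)$. It multiplies the gaps and $G^2/\mu$ by the same factor. □

### 4.3 Problems with Bounded Trade-Offs

Linear criteria are not strongly convex. For the number of criteria, a bound on trade-offs in the sense of Geoffrion [9] can take the place of strong convexity. We say that criterion $q$ has *trade-off bound* $\Gamma>0$ if

$$f^q(x)-f^q(x')\le\Gamma\max_{i\ne q}\max\{0,\,f^i(x')-f^i(x)\}\qquad\text{for all }x\in\mathcal X_{Par},\ x'\in\mathcal X .$$

Every linear program over a polytope has such a bound, because finitely many strictly positive weight vectors yield all its Pareto optimal solutions.

We use the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1, Theorem 1.2]. It concerns a finite family of at least $k$ convex sets, any $k$ of which have a common point in a fixed ball of radius $R$. It asserts that some point is within $R/\sqrt k$ of every set of the family.

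**Proposition 2** *Let $\mathcal X\subseteq\mathbb R^n$ be a closed convex subset of a ball of radius $R$. Let all criteria be quasiconvex and $G$-Lipschitz on $\mathcal X$, and let criterion $q$ have trade-off bound $\Gamma$. Then, for $1\le k\le Q-1$,*

$$y^N_q-y^{[k]}_q\le\Gamma GR/\sqrt k .$$

**Proof:**
Let $x\in\mathcal X_{Par}$. Put $Z=\{z\in\mathcal X:f^q(z)\le y^{[k]}_q\}$ and $Z_i=\{z\in Z:f^i(z)\le f^i(x)\}$ for $i\ne q$. By (1), any $k$ of the convex sets $Z_i$ intersect. Hence some point is within $R/\sqrt k$ of all of them, and so is its projection $x'$ onto $Z$.

Then $f^q(x')\le y^{[k]}_q$ and $f^i(x')\le f^i(x)+GR/\sqrt k$ for all $i\ne q$. The trade-off bound completes the proof. □

**Example 3** For $k\ge\Gamma^2/32$, this bound has the right order even for linear programs. Let $m=2k$, $Q=m+1$ and $\alpha=1/\sqrt{2k}$, and take $u_1,\dots,u_m\in\mathbb R^{m-1}$ as in Section 4.2. Let $P\subseteq\mathbb R^{m-1}$ be a polytope lying between the balls of radius $3/4$ and $1$ about the origin. Let $\mathcal X$ be the pyramid with base $P\times\{0\}$ and apex $(0,1)$, and put

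$$f^i(z,s)=\langle u_i,z\rangle-\alpha s/2\quad(i\in[m]),\qquad f^Q(z,s)=\Gamma\alpha s/2 .$$

We may take $R=1$ and $G=2$. The average of $f^1,\dots,f^m$ is $-f^Q/\Gamma$. So the trade-off bound holds, and the apex is Pareto optimal.

By (4), every weighted sum of at most $k$ criteria is smaller somewhere on the base than at the apex. All its minimizers therefore lie in the base. Hence $y^{[k]}_Q=0$, while $y^N_Q=\Gamma/\sqrt{8k}$.

## 5 Conclusions

Under external stability of the subproblems, the number $Q-1$ in the theorem of Ehrgott and Tenfelde-Podehl can be replaced by the Helly number minus one, and in general by nothing smaller. This gives subproblems whose size is independent of $Q$ for quasiconvex continuous and mixed-integer problems in a fixed number of variables. The same holds for linear criteria of fixed rank on convex sets. For general combinatorial problems, Example 1 shows that $Q-1$ criteria can be necessary.

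For the two strongly convex classes of Definition 5 and small $\varepsilon$, the number of criteria needed for an $\varepsilon$-estimate is of order $\min\{n,Q-1,K\}$. If also $n\ge Q-1$, the worst-case number of scalarizations lies between $\nu^c/3$ and $\nu$. The constants $c$ and $\varepsilon_0$ given by our proofs are very small. We have not determined the exact exponent, nor the number of scalarizations needed when $n$ is much smaller than $Q$.
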